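# The Oracle Complexity of Average-Type Nonmonotone Methods for Set-Valued Mappings of Finite Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone trust-region methods for set optimization outperform monotone ones in experiments, but their convergence theory does not explain why. We determine what average-type nonmonotonicity can gain in the worst case. Let $L$ bound the Hessians, let $\Delta$ bound the initial gaps, and put $\kappa=L\Delta/\epsilon^2$. Consider all deterministic methods whose iterates obey the average-type rule with weight $\mu$, and call $N=1/(1-\mu)$ the memory. Up to a logarithmic factor,
$$\kappa+\kappa^{4/3}N^{-2/3}$$
evaluations of the map and of gradients of its scalarizations are necessary and sufficient to reach a point that is $\epsilon$-critical for its $O(\epsilon)$-minimal elements. Thus a nonmonotone method beats every deterministic monotone method by a polynomial factor. Memory of order $1/\epsilon$ is what it takes to match the cost of scalar optimization. The upper bound is attained by a trust-region method that needs no regularity assumption and no enumeration of the partition set. The lower bound holds even if all Hessians are supplied. The same law holds in multiobjective optimization.

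**Keywords:** Set optimization, Trust-region method, Nonmonotone strategy, Oracle complexity

**MSC 2020:** 49J53, 65K05, 90C29, 90C60

## 1 Introduction

In a set optimization problem (SOP), each decision produces a set of outcomes, and decisions are compared through an order relation on sets. We study unconstrained problems with objective
$$F(x)=\{f^1(x),\dots,f^p(x)\},\qquad x\in\mathbb R^n,$$
where $f^1,\dots,f^p:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. The case $p=1$ is vector optimization.

Descent methods for this problem [2, 3] improve the whole image set at every step. Ghosh, Ghosh, Peng and Long [1] relaxed this requirement. Their two trust-region methods compare a trial point with a maximum or a weighted average of earlier values, and they report better numerical performance. We ask whether such a rule allows a method to be faster than every monotone method, and by how much.

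### 1.1 Related work

The max-type rule is due to Grippo, Lampariello and Lucidi [4], and the average-type rule to Zhang and Hager [5]. Mita, Fukuda and Yamashita [6] carried both over to multiobjective problems. For Lipschitz gradients, the worst-case analyses of Grapiglia and Sachs [7], Pinheiro and Grapiglia [8], and Ding, Tran and Vicente [9] give $O(\epsilon^{-2})$ iterations. This is also the order for monotone methods, and Raushan et al. [3] obtain it for SOPs. Finding settings in which nonmonotone acceptance has a provable advantage is left as future work in [9].

For one objective with a Lipschitz gradient there is no such advantage, since gradient descent is optimal (Carmon et al. [10]). Sampaio [12] transfers scalar lower bounds to multiobjective problems.

Finding one common descent direction is a matrix game. Kornowski and Shamir [13] and Karmarkar, O'Carroll and Sidford [14] showed that its deterministic complexity at accuracy $\epsilon$ is $\tilde\Theta(\epsilon^{-2/3})$ matrix-vector products. These are the results closest to ours.

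### 1.2 Motivation

Iteration counts hide the main expense of an SOP. The step subproblem of [1] involves up to $pm$ gradients. By contrast, the gradient of one linear combination of all components costs about as much as one evaluation of $F$ [19]. We therefore count operations of the latter kind.

A monotone method must solve each step subproblem accurately enough that no minimal element gets worse. A nonmonotone method can leave an error and correct it later. We measure the value of that freedom.

### 1.3 Contributions

The table summarizes Theorems 1 and 2 up to logarithmic factors. The two notions of criticality are given in Definition 2, and they coincide for vector problems.

| Memory | Criticality for $O(\epsilon)$-minimal elements | Criticality for minimal elements |
|---|---|---|
| $N=1$ (monotone) | $\kappa^{4/3}$ | $\kappa^{4/3}$ |
| general $N$ | $\kappa+\kappa^{4/3}N^{-2/3}$ | between $\kappa+\kappa^{4/3}N^{-2/3}$ and $\kappa+\kappa^{4/3}N^{-1/3}$ |
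| $N\ge\kappa$ | $\kappa$ | $\kappa$ |

These results relate to earlier work as follows.

- The average in [1] is discarded once the chosen partition element changes. We average a scalarization of the image sets, of the kind used in [18], so the memory survives such changes.
- Applying [14] at every iteration gives $\tilde O(\kappa^{4/3})$ whatever the memory. Solving each game $N$ times less accurately does not suffice, because the errors can add up. Our step computation pays only for the low accuracy, yet keeps the *sum* of the errors over $N$ iterations of order $N$.
- From [14] we take the idea that a failed extragradient step [15] improves a model of the matrix, and the control of step sizes by movement. The model analysis is a bounded deterioration argument [16]. The new ingredient is a dual state that persists across iterations and whose weights never decrease.
- The lower bound combines the function of [10] with hidden chains like those of [13]. Chains of equality constraints also appear in distributed lower bounds [17]. The new step is to charge every skipped chain to the reference value of the acceptance rule.

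### 1.4 Organization

Section 2 defines criticality, the acceptance rule and the oracle. Section 3 presents the method, and Section 4 proves the upper bound. Section 5 proves the lower bound. Section 6 lists what remains open.

## 2 Preliminaries and Terminologies

Norms are Euclidean, $[p]=\{1,\dots,p\}$, and $\mathbf 1$ is the all-ones vector. The cone $K\subset\mathbb R^m$ is closed, convex, pointed and solid. We write $y\preceq y'$ if $y'-y\in K$, and $\mathcal A\preceq^l\mathcal B$ if $\mathcal B\subseteq\mathcal A+K$.

Fix $e\in\operatorname{int}K$, with $e=\mathbf 1$ when $K=\mathbb R^m_+$. Put
$$Z=\{z:\langle z,y\rangle\ge0\text{ for all }y\in K,\ \langle z,e\rangle=1\},\qquad f^i_z=\langle z,f^i\rangle .$$
The set $Z$ is compact and convex. Moreover, $y\preceq te$ if and only if $\langle z,y\rangle\le t$ for all $z\in Z$.

**Definition 1** ([2]). The *partition set* $P_x$ consists of the tuples $a$ that contain, for each $K$-minimal element $v$ of $F(x)$, one index $i$ with $f^i(x)=v$. A point is *regular* if all weakly minimal elements of $F(x)$ are minimal and the number of minimal elements is locally constant.

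For a set or tuple of indices $I$, let
$$\chi(x,I)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f^i_z(x):i\in I,\ z\in Z\}\big).$$
By separation, $x$ is $K$-critical in the sense of [1] exactly when $\chi(x,a)=0$ for all $a\in P_x$. For $\delta>0$, the indices of the *$\delta$-minimal* elements form the set
$$I^\delta(x)=\{i:\text{no } i' \text{ satisfies } f^{i'}(x)+\delta e\preceq f^i(x)\}.$$

**Definition 2.** A point $x$ is *$\epsilon$-critical* if $\chi(x,a)\le\epsilon$ for some $a\in P_x$. It is *$(\epsilon,\delta)$-critical* if $\chi(x,I^\delta(x))\le\epsilon$.

The first property implies the second. Suppose $(\epsilon,\delta)$-critical points converge, as $\epsilon,\delta\to0$, to a regular point $\bar x$ with $P_{\bar x}=\{a\}$. Then $I^\delta$ eventually contains only entries of $a$, so $\bar x$ is $K$-critical. Theorem 1(iii) shows how to replace "some $a$" by "all $a$".

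To average image sets, we represent $F(x)$ by the function
$$d_x(y)=\min\{t:y+te\in F(x)+K\}=\min_{i\in[p]}\max_{z\in Z}\langle z,f^i(x)-y\rangle,\qquad y\in\mathbb R^m .$$
Directly from the definition,
$$F(x)\preceq^lF(x')+te\iff d_x\le d_{x'}+t. \tag{1}$$

**Definition 3.** Let $\mu\in[0,1]$ and $N=1/(1-\mu)\in[1,\infty]$. For a sequence $(x_k)$, put $q_0=1$, $C_0=d_{x_0}$ and
$$q_{k+1}=\mu q_k+1,\qquad C_{k+1}=\frac{\mu q_kC_k+d_{x_{k+1}}}{q_{k+1}}.$$
The sequence obeys the *average-type rule* if
$$d_{x_{k+1}}\le C_k\quad\text{for all }k. \tag{2}$$

We always have $q_k\le N$, and (2) implies $d_{x_{k+1}}\le C_{k+1}\le C_k$. For $\mu=0$, the rule says $F(x_{k+1})\preceq^lF(x_k)$.

For $p=1$ and $K=\mathbb R^m_+$, (2) is the componentwise rule of [6] without its forcing term. That rule implies (2) by convexity of the maximum. For the converse, take all but one coordinate of $y$ large.

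**Definition 4.** A method accesses the problem through two kinds of calls.

- A *value call* at any $x,v\in\mathbb R^n$ returns $f^i(x)$ and the directional derivative $\nabla f^i(x)^\top v$, for all $i$.
- A *gradient call* at an iterate $x_k$, with any $\lambda^1,\dots,\lambda^p\in\mathbb R^m$, returns $\nabla\big(\sum_i\langle\lambda^i,f^i\rangle\big)(x_k)$.

Each iterate receives a value call when it is declared. A method is *$\mu$-admissible* if its iterates obey (2) on every problem satisfying Assumptions 4.1–4.3 below.

Trial points and internal computation are unrestricted, and a method may make many gradient calls at one iterate. As in [1], gradients are computed only at accepted points. Without this convention an acceptance rule would restrict only the final output.

## 3 A Nonmonotone Trust-Region Method for Set Optimization

The method groups its iterations into cycles. Within a cycle, it treats the linearized trust-region subproblems as one slowly changing problem.

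### 3.1 Step computation

A cycle has $\ell$ rounds. Round $t$ presents a matrix $A_t\in\mathbb R^{R\times n}$, available through products with $A_t$ and $A_t^\top$, and a known vector $b_t\in\{0,1\}^R$. These may depend on earlier outputs. We assume that the rows satisfy
$$\|A_{t,j}\|\le\Gamma,\qquad \sum_t\|A_{t+1,j}-A_{t,j}\|\le V\qquad(j\in[R]). \tag{3}$$
We seek steps $\bar s_t$ in the unit ball $\mathbb B$ whose residuals $A_t\bar s_t+b_t$ do not accumulate.

Define
$$\varphi(r)=\begin{cases}\frac12\big(1+\max\{r,0\}^2\big),&r\le1,\\ \exp(r-1),&r\ge1,\end{cases}\qquad \beta(r)=\max\{1,\exp(r-1)\}.$$
The function $\varphi$ is convex and nondecreasing. Its derivative is locally Lipschitz, and $\varphi''\le\beta$ almost everywhere. For the current weights $w\in\mathbb R^R_{++}$, write
$$E(\zeta)=\sum_jw_j\varphi(\zeta_j),\qquad D(\zeta,\zeta')=E(\zeta)-E(\zeta')-\langle\nabla E(\zeta'),\zeta-\zeta'\rangle .$$
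The symbol $\Pi$ denotes Euclidean projection.

**Algorithm 1 (steps of one cycle).** Put
$$\nu=\frac{\ell}{4(1+\ln 2R)},\qquad T=\Big\lceil\Big(\frac{\Gamma(\Gamma+V)}{\nu^2}\Big)^{1/3}\Big\rceil,\qquad \varrho=\frac1{48\ell T}.$$
At the start of the cycle, set $w=\mathbf 1/R$, $\zeta=0$, and the model matrix $M=0$. In each round, with data $(A,b)$, set $s=\bar s=0$, $\bar u=0$ and $\tau=0$. Repeat the following pass until $\tau=1$, and then return $\bar s$.

1. *Model step.* Put $B=A-M$ and $u=\nabla E(\zeta)$. For $h\ge0$, let
$$s'=\operatorname*{argmin}_{y\in\mathbb B}\Big\{E\Big(\zeta+\frac h\nu(My+Bs+b)\Big)+\frac h\nu\langle B^\top u,y\rangle+\frac{\|y-s\|^2}{2\ell}\Big\},$$
$$\zeta'=\zeta+\frac h\nu(Ms'+Bs+b),\qquad u'=\nabla E(\zeta'),\qquad \mathcal D=D(\zeta,\zeta')+\frac{\|s'-s\|^2}{2\ell}.$$
Take $h=\min\{1/T,1-\tau\}$ if this gives $\mathcal D\le\varrho$. Otherwise take a smaller $h$ with $\varrho/2\le\mathcal D\le\varrho$.

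2. *Model error.* Compute
$$\zeta^+=\zeta+\frac h\nu(As'+b),\qquad s^+=\Pi_{\mathbb B}\Big(s-\frac{h\ell}\nu A^\top u'\Big),$$
$$\mathcal E=D(\zeta^+,\zeta')+\frac{\ell h^2}{2\nu^2}\|B^\top(u'-u)\|^2 .$$

3. *Unsuccessful pass.* If $\mathcal E>\mathcal D/2$, let $U=\operatorname{span}\{s'-s,\ B^\top(u'-u)\}$. Replace $M$ by $M+B\Pi_U$, project each row of $M$ onto $\Gamma\mathbb B$, and end the pass.

4. *Stopping test.* Add $hu'$ to $\bar u$. If $\langle b,\bar u\rangle>0$ and $\|A^\top\bar u\|\le\langle b,\bar u\rangle$, stop with the certificate $\bar u$.

5. *Successful pass.* Add $h$ to $\tau$ and $hs'$ to $\bar s$, and set $s=s^+$. For every $j$, multiply $w_j$ by $\beta(\zeta_j^+)$ and set $\zeta_j=\Pi_{[0,1]}(\zeta_j^+)$.

### 3.2 The method for SOP

Let $L$ and $\Delta$ be the constants of Assumptions 4.1–4.3, and suppose $\kappa=L\Delta/\epsilon^2\ge1$. Put
$$\Omega=\frac\epsilon{2L},\qquad\gamma=\epsilon\Omega=\frac{\Delta}{2\kappa},\qquad\Gamma=\sqrt{2\kappa},\qquad\eta=\frac1{16\Gamma},\qquad\delta=\epsilon\sqrt{\frac\Delta L}=2\gamma\sqrt\kappa .$$
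Here $\Omega$ is the trust-region radius. Fix a finite set $Z_0\subseteq Z$ with
$$Z\subseteq\operatorname{conv}Z_0+\eta(Z-Z). \tag{4}$$
For polyhedral $K$, take the vertices of $Z$, so that $|Z_0|=m$ for the orthant. In general, take a maximal $\eta$-separated set in the norm with unit ball $Z-Z$. Comparing volumes gives $|Z_0|\le(1+2/\eta)^{m-1}$.

The minimal elements may change at every iteration, so we follow them by *tracks*. Each track points at one index. There are two variants of the method. The *relaxed* variant uses $\bar N=\min\{N,\sqrt\kappa\}$, and the *exact* variant uses $\bar N=\min\{N,\kappa\}$.

**Algorithm 2 (nonmonotone trust-region method).** A cycle that begins at iteration $k_0$ has length
$$\ell=\max\big\{1,\lfloor\min\{k_0,\bar N\}/24\rfloor\big\}.$$
Its tracks are the pairs $(k,i)$ with $k_0\le k<k_0+\ell$ and $i\in[p]$. None is live at first. Start Algorithm 1 with one row for each track and each $z\in Z_0$, so that $R=\ell p|Z_0|$. Use $V=3\Gamma$ in the relaxed variant and $V=2\Gamma\ell$ in the exact one. Iteration $k$ of the cycle proceeds as follows.

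1. *Selection.* Evaluate $F(x_k)$ and choose any $a^k\in P_{x_k}$.
2. *Old tracks.* Consider each live track, and let $i$ be the index it points at. In the relaxed variant, end the track if $i\notin I^\delta(x_k)$. In the exact variant, redirect it to an entry $i'$ of $a^k$ with $f^{i'}(x_k)\preceq f^i(x_k)$.
3. *New tracks.* For each entry $i$ of $a^k$, make the track $(k,i)$ live and point it at $i$.
4. *Step computation.* For a live track pointing at $i$ and for $z\in Z_0$, the row of $A$ is $\epsilon^{-1}\nabla f^i_z(x_k)^\top$ and the entry of $b$ is $1$. All other rows and entries are zero. Run one round of Algorithm 1.
5. *Stopping criterion.* If a certificate is found, output $x_k$.
6. *Update.* Otherwise let $\bar s_k$ be the returned step, and set $x_{k+1}=x_k+\Omega(\bar s_k+\xi_k)$ with $\|\xi_k\|\le\eta$.

We take $\xi_k=0$ except in Theorem 1(iii).

### 3.3 Well-definedness of Algorithms 1 and 2

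The model step minimizes a known strongly convex function over a ball. The resulting $\mathcal D$ is continuous in $h$ and vanishes at $h=0$. Bisection therefore finds a suitable $h$ without further oracle calls.

A pass needs at most five products: $As$, $A^\top u$, $As'$, $A^\top u'$, and $A$ applied to $B^\top(u'-u)$. In Algorithm 2, a product with $A$ is one value call, and a product with $A^\top$ is one gradient call at $x_k$. Lemma 2 shows that the number of passes is finite.

Finally, every element of a finite set lies above a minimal element. Hence the redirection in Step 2 is possible.

## 4 Global Complexity Analysis

We assume the following for all $i\in[p]$ and $z\in Z$.

**Assumption 4.1.** $f^i_z(x_0)-\inf f^i_z\le\Delta$.

**Assumption 4.2.** $\|\nabla^2f^i_z(x)\|\le L$ for all $x$.

**Assumption 4.3.** $\|\nabla f^i_z(x)\|\le\sqrt{2L\Delta}$ for all $x$.

These quantify the first three assumptions of [1]. The value in Assumption 4.3 is a normalization. It holds automatically wherever $f^i_z\le f^i_z(x_0)$, and any larger gradient bound is covered by increasing $\Delta$.

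Lemma 1 bounds the accumulated residuals of Algorithm 1, and Lemma 2 bounds its cost. Lemma 3 turns the residual bound into an order relation between image sets. Lemma 4 verifies the acceptance rule, and Theorem 1 adds up the costs.

**Lemma 1.** *Throughout a cycle, $\sum_jw_j\le2$, and the values of $\mathcal D$ in successful passes sum to at most $1$. For any interval $\mathcal I$ of completed rounds,*
$$\sum_{t\in\mathcal I}(A_t\bar s_t+b_t)\le\frac\ell4\mathbf 1. \tag{5}$$

*Proof.* Consider one pass, and put
$$g=\frac h\nu A^\top u',\qquad \tilde g=\frac h\nu(M^\top u'+B^\top u).$$
Then $g-\tilde g=\frac h\nu B^\top(u'-u)$. For $y\in\mathbb B$, the optimality of $s'$, the optimality of $s^+$ and Young's inequality give, respectively,
$$\begin{aligned}
\langle\tilde g,s'-s^+\rangle&\le\tfrac1{2\ell}\big(\|s^+-s\|^2-\|s'-s\|^2-\|s^+-s'\|^2\big),\\
\langle g,s^+-y\rangle&\le\tfrac1{2\ell}\big(\|s-y\|^2-\|s^+-y\|^2-\|s^+-s\|^2\big),\\
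\langle g-\tilde g,s'-s^+\rangle&\le\tfrac\ell2\|g-\tilde g\|^2+\tfrac1{2\ell}\|s^+-s'\|^2 .
\end{aligned}$$
By the definitions of $D$ and $\zeta^+$,
$$E(\zeta^+)-E(\zeta)=\langle g,s'-y\rangle+\frac h\nu\langle u',Ay+b\rangle+D(\zeta^+,\zeta')-D(\zeta,\zeta').$$
The left sides of the three inequalities add up to $\langle g,s'-y\rangle$. Hence
$$E(\zeta^+)-E(\zeta)+\mathcal D-\mathcal E\le\frac h\nu\langle u',Ay+b\rangle+\frac{\|s-y\|^2-\|s^+-y\|^2}{2\ell}. \tag{6}$$

In a successful pass, $\mathcal D-\mathcal E\ge\mathcal D/2$. Also $\varphi(r)=\beta(r)\varphi(\Pi_{[0,1]}r)$, so the value of $E$ after Step 5 equals $E(\zeta^+)$ computed with the old weights. Unsuccessful passes leave $w$, $\zeta$ and $s$ unchanged.

Sum (6) over the successful passes made so far in a round. The right side is at most
$$\frac1\nu\langle\bar u,Ay+b\rangle+\frac1{2\ell}.$$
Since the stopping test has not been met,
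$$\min_{y\in\mathbb B}\langle\bar u,Ay+b\rangle=\langle b,\bar u\rangle-\|A^\top\bar u\|\le0.$$
Thus each round increases $E+\frac12\sum\mathcal D$ by at most $1/(2\ell)$. This quantity starts at $1/2$, so it never exceeds $1$. The weights never decrease, and so $E\ge\frac12\sum_jw_j\ge\frac12$. The first two claims follow.

For (5), put $Y_j=\zeta_j+\ln w_j$. A successful pass changes $Y_j$ by at least $\zeta_j^+-\zeta_j=\frac h\nu(As'+b)_j$. A completed round therefore changes it by at least $\nu^{-1}(A_t\bar s_t+b_t)_j$. Since $-\ln R\le Y_j\le1+\ln2$, each coordinate of the sum in (5) is at most $\nu(1+\ln2R)=\ell/4$. ∎

**Lemma 2.** *Under (3), a cycle has $O(\ell T)$ passes, with an absolute constant.*

*Proof.* Each round has at most $T+1$ successful passes with $h=\min\{1/T,1-\tau\}$. By Lemma 1, the cycle has at most $2/\varrho=96\ell T$ other successful passes. At most one pass ends with a certificate.

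Now consider an unsuccessful pass. We use $\|B_j\|\le2\Gamma$, $\mathcal D\le\varrho$ and $\Gamma^2\le\nu^2T^3$. Put
$$\hat w_j=w_j\beta(\zeta_j'),\qquad S=\sum_j\hat w_j\|\Pi_UB_j\|^2 .$$

First,
$$|\zeta_j^+-\zeta_j'|=\frac h\nu|\langle B_j,s'-s\rangle|\le\frac{2\Gamma}{\nu T}\sqrt{2\ell\varrho}\le1 .$$
Between $\zeta'_j$ and $\zeta^+_j$ we therefore have $w_j\varphi''\le3\hat w_j$. Since $s'-s\in U$,
$$D(\zeta^+,\zeta')\le\frac{3h^2}{2\nu^2}\,S\,\|s'-s\|^2. \tag{7}$$

Second, $\zeta_j\le1$, so $\varphi''\le\beta(\zeta_j')$ between $\zeta_j$ and $\zeta'_j$. The $j$th term $D_j$ of $D(\zeta,\zeta')$ thus satisfies
$$D_j=w_j\int_{\zeta'_j}^{\zeta_j}\big(\varphi'(r)-\varphi'(\zeta_j')\big)\,dr\ge\frac{w_j}{\beta(\zeta'_j)}\int_{\zeta'_j}^{\zeta_j}\big(\varphi'(r)-\varphi'(\zeta_j')\big)\varphi''(r)\,dr=\frac{(u_j-u'_j)^2}{2\hat w_j}.$$
Since $B^\top(u'-u)\in U$, the Cauchy–Schwarz inequality gives
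$$\|B^\top(u'-u)\|^2=\Big\|\sum_j(u_j'-u_j)\Pi_UB_j\Big\|^2\le2S\,D(\zeta,\zeta'). \tag{8}$$
By (7), (8) and $h\le1/T$, we have $\mathcal E\le3\ell S\mathcal D/(\nu T)^2$. As $\mathcal E>\mathcal D/2$, it follows that
$$S>\frac{\nu^2T^2}{6\ell}.$$

We next replace the trial weights $\hat w$ by the actual weights $w$. If $\zeta_j'\le3$, then $\hat w_j\le8w_j$. If $\zeta'_j>3$, then $D_j\ge\hat w_j(\zeta_j'-\zeta_j-1)\ge\hat w_j$. Hence $\hat w_j\le8w_j+D_j$ in both cases, and
$$S\le8\sum_jw_j\|\Pi_UB_j\|^2+4\Gamma^2\varrho\le8\sum_jw_j\|\Pi_UB_j\|^2+\frac{\nu^2T^2}{12\ell}.$$
So every unsuccessful pass satisfies
$$\sum_jw_j\|\Pi_UB_j\|^2\ge\frac{\nu^2T^2}{96\ell}. \tag{9}$$

Finally, follow $\|B_j\|^2$ through the cycle. It starts at a value at most $\Gamma^2$. An unsuccessful pass lowers it by at least $\|\Pi_UB_j\|^2$, because projecting $M_j$ onto a ball containing $A_j$ cannot increase the error. A change of round raises it by at most $4\Gamma\|A_{t+1,j}-A_{t,j}\|$. The terms $\|\Pi_UB_j\|^2$ therefore sum to at most $\Gamma^2+4\Gamma V$ over all unsuccessful passes.

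Sum (9) over the first $Q$ unsuccessful passes, and bound each weight by its value at the last of them. Those values sum to at most $2$, so
$$Q\,\frac{\nu^2T^2}{96\ell}\le2(\Gamma^2+4\Gamma V)\le8\nu^2T^3 .$$
Thus $Q\le768\ell T$. ∎

**Lemma 3.** *The matrices in Algorithm 2 satisfy (3). If $k_0\le k<l\le k_0+\ell$ and $x_l$ is generated, then*
$$d_{x_l}\le d_{x_k}+\gamma\Big(\frac\ell4-\frac{l-k}2\Big). \tag{10}$$

*Proof.* Assumption 4.3 bounds the rows by $\Gamma$, which gives (3) in the exact variant. Each $\bar s_k$ is a convex combination of points of $\mathbb B$, so $\|x_{k+1}-x_k\|\le\frac{17}{16}\Omega$. In the relaxed variant, a row is switched on and off at most once, and otherwise moves by at most $1$ per iteration. Its variation is at most $2\Gamma+\ell\le3\Gamma$.

Suppose a track is live in iterations $k,\dots,l-1$ and points at $i_t$ in iteration $t$. The function
$$z\mapsto\sum_{t=k}^{l-1}\epsilon^{-1}\langle\nabla f^{i_t}_z(x_t),\bar s_t\rangle$$
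is linear, and its absolute value on $Z$ is at most $\Gamma(l-k)$. By (5), it is at most $\ell/4-(l-k)$ on $Z_0$. By (4), it is at most $\ell/4-\frac78(l-k)$ on $Z$.

In the Taylor expansion of $f_z^{i_t}(x_{t+1})$ at $x_t$, the perturbation $\xi_t$ contributes at most $\gamma/16$. The remainder is at most $(17/16)^2\gamma/4$. These two terms total less than $3\gamma/8$. Redirection can only lower the value followed by the track. Summing over $t$, we obtain
$$f^{i_{l-1}}(x_l)\preceq f^{i_k}(x_k)+\gamma\Big(\frac\ell4-\frac{l-k}2\Big)e. \tag{11}$$

We prove (10) by induction on $l-k$, using (1). Every element of $F(x_k)$ lies above $f^i(x_k)$ for some entry $i$ of $a^k$. If the track $(k,i)$ is live through iteration $l-1$, then (11) supplies the required element of $F(x_l)$.

Otherwise the variant is the relaxed one, and the track ends at some $k'$ with $k<k'<l$. By (11) and $\delta\ge\gamma\ell/4$, there is an index $i'$ with
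$$f^{i'}(x_{k'})\preceq f^i(x_{k'})-\delta e\preceq f^i(x_k)-\frac\gamma2(k'-k)e .$$
The induction hypothesis for $(k',l)$ now supplies the required element. ∎

**Lemma 4.** *Every iterate $x_l$ with $l\ge1$ satisfies $d_{x_l}\le C_{l-1}-\gamma/4$. In particular, Algorithm 2 is $\mu$-admissible.*

*Proof.* We use induction on $l$. Let $\ell$ be the length of the cycle that produced $x_l$. If $\ell=1$, then (10) gives
$$d_{x_l}\le d_{x_{l-1}}-\gamma/4\le C_{l-1}-\gamma/4.$$

Let $\ell\ge2$ and $k<l$. Split $[k,l]$ at the cycle boundaries and apply (10) to each piece. A complete cycle contributes $-\gamma/4$ per iteration. There are at most two incomplete pieces, and cycle lengths do not decrease. Hence
$$d_{x_l}\le d_{x_k}+\frac\gamma4\big(2\ell-(l-k)\big). \tag{12}$$

The function $C_{l-1}$ is the average of $d_{x_{l-r}}$, $1\le r\le l$, with weights proportional to $\mu^{r-1}$. Put $t=24\ell$. Then $t\le\min\{l,N\}$, so for $r\le t$,
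$$1\ge\mu^{r-1}\ge(1-1/t)^{t-1}\ge1/3.$$
The weighted mean of $r$ over $[l]$ is at least its weighted mean over $[t]$, which is at least $t/6=4\ell$. Averaging (12) gives $d_{x_l}\le C_{l-1}-\gamma\ell/2$. ∎

**Theorem 1.** *Let Assumptions 4.1–4.3 hold, let $\kappa\ge1$ and $\mu\in[0,1]$, and put $\Lambda=1+\ln(2p|Z_0|\kappa)$. Algorithm 2 is $\mu$-admissible and stops after $O(\kappa)$ iterations. The following bounds hold with absolute constants.*

*(i) The relaxed variant returns an $(\epsilon,\epsilon\sqrt{\Delta/L})$-critical point after*
$$O\big(\Lambda^{2/3}(\kappa+\kappa^{4/3}N^{-2/3})\big)$$
*calls. If $a^k$ is constant during the last cycle, the point is $\epsilon$-critical.*

*(ii) The exact variant returns an $\epsilon$-critical point after*
$$O\big(\Lambda^{2/3}(\kappa+\kappa^{4/3}N^{-1/3})\big)$$
*calls.*

*(iii) Let the $\xi_k$ be independent and uniform on $\eta\mathbb B$. For $x_0$ outside a null set depending only on $F$, the output $x$ in (ii) almost surely satisfies $\chi(x,a)\le\epsilon$ for every $a\in P_x$.*

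*Proof.* Admissibility is Lemma 4. If a cycle begins at $k_0$, then (10) applied to the preceding cycles gives
$$F(x_{k_0})\preceq^lF(x_0)-\tfrac14\gamma k_0e.$$
For any $z\in Z$, Assumption 4.1 then yields
$$\min_if^i_z(x_0)-\Delta\le\min_if^i_z(x_{k_0})\le\min_if^i_z(x_0)-\gamma k_0/4 .$$
Hence $k_0\le8\kappa$. So the method stops, and all scheduled iterations have $k<9\kappa$.

At termination $\bar u\ge0$. The vector $\epsilon A^\top\bar u/\langle b,\bar u\rangle$ has norm at most $\epsilon$, and it is a convex combination of gradients $\nabla f^i_z(x_k)$ belonging to live tracks. In the exact variant, these tracks point at entries of $a^k$. In the relaxed variant, they point at indices in $I^\delta(x_k)$ that were selected during the cycle. This proves the criticality claims in (i) and (ii).

By Lemma 2, the cost is $O(T)$ per scheduled iteration. The cycle containing iteration $k$ has $\ell\ge\min\{k+1,\bar N\}/96$. Put $\theta=2/3$ in the relaxed variant and $\theta=1/3$ in the exact one. In both cases the definition of $T$ gives $T=O(\Lambda^{2/3}\kappa^{1/3}\ell^{-\theta})$. The total cost is therefore at most a constant times
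$$\Lambda^{2/3}\kappa^{1/3}\sum_{k<9\kappa}\big((k+1)^{-\theta}+\bar N^{-\theta}\big).$$
Since $\bar N^{-\theta}\le N^{-\theta}+\kappa^{-1/3}$, this is $O(\Lambda^{2/3}(\kappa+\kappa^{4/3}N^{-\theta}))$.

For (iii), consider the points where $f^i=f^{i'}$ but $\nabla f^i\ne\nabla f^{i'}$ for some $i,i'$. By the implicit function theorem, they lie in countably many hypersurfaces, so they form a null set. All $x_k$ with $k\ge1$ almost surely avoid it. Outside this set, $\chi(x,a)$ does not depend on $a\in P_x$. ∎

## 5 Worst-Case Test Problems

We now show that no deterministic method makes better use of its memory. The symbols $T$, $R$, $u$ and $v$ have new meanings in this section.

### 5.1 Construction

For $\alpha\in\mathbb R^J$, let $\operatorname{prog}_r(\alpha)$ be the largest $j$ with $|\alpha_j|>r$, or $0$ if there is none. Carmon et al. [10] introduced the smooth function
$$H(\alpha)=-\Psi(1)\Phi(\alpha_1)+\sum_{j=2}^J\big[\Psi(-\alpha_{j-1})\Phi(-\alpha_j)-\Psi(\alpha_{j-1})\Phi(\alpha_j)\big].$$
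Here $\Phi(t)=\int_{-\infty}^t\exp((1-r^2)/2)\,dr$. The function $\Psi$ is zero for $t\le1/2$ and equals $\exp(1-(2t-1)^{-2})$ otherwise.

**Lemma 5** ([10]; see [11, Lemma 2]).

*(a) $H(0)-\inf H\le12J$, $\|\nabla^2H\|\le152$, and $\|\nabla H\|_\infty\le23$.*

*(b) $\partial_jH(\alpha)=0$ for $j>\operatorname{prog}_{1/2}(\alpha)+1$.*

*(c) If $\operatorname{prog}_1(\alpha)<J$, then $|\partial_jH(\alpha)|>1$ for $j=\operatorname{prog}_1(\alpha)+1$.*

All derivatives of $\Psi$ vanish on $(-\infty,1/2]$. Hence second derivatives of $H$ involving an index as in (b) also vanish.

Fix positive integers $J,T,R$. Take orthonormal vectors $u_{j,t}\in\mathbb R^n$ for $j\in[J]$ and $0\le t\le T$. For each $j$, take mutually orthogonal vectors
$$v_{j,1},\dots,v_{j,T}\in[-1,1]^R,\qquad\|v_{j,t}\|^2\ge R/2. \tag{13}$$
The vectors with first index $j$ form *block* $j$. Define
$$\alpha_j(x)=\langle u_{j,0},x\rangle,\qquad y_{j,0}=\alpha_j/\sqrt T,\qquad y_{j,t}(x)=\langle u_{j,t},x\rangle\quad(t\ge1),$$
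$$\phi(x)=H(\alpha(x))-H(0),\qquad c^j(x)=\sqrt{J/T}\,\sum_{t=1}^T(y_{j,t-1}-y_{j,t})\,v_{j,t}.$$
List the $p=JR$ coordinates of $c^1,\dots,c^J$ as $c_1,\dots,c_p$. Each is linear, with $\|\nabla c_i\|\le2\sqrt J$.

Choose a smooth odd function $\sigma$ with $\sigma(t)=t$ for $|t|\le13J$, and with
$$|\sigma|\le26J,\qquad 0\le\sigma'\le1,\qquad |\sigma''|\le1/(4J).$$
The test problem has $K=\mathbb R^2_+$, $x_0=0$, and
$$f^i(x)=\phi(x)\,(1,1)+\big(200Ji+\sigma(c_i(x))\big)\,(1,-1),\qquad i\in[p]. \tag{14}$$

**Lemma 6.** *Problem (14) has the following properties.*

*(a) Every $f^i_z$ has initial gap at most $38J$, Hessian norm at most $153$, and gradient norm at most $25\sqrt J$.*

*(b) At every point, all $p$ elements are distinct and minimal. Thus every point is regular and has a one-element partition set.*

*(c) If $\alpha_J(x)=0$, then $\chi(x,[p])>1/2$.*

*(d) If $(x_k)$ obeys (2), then each scalar sequence $\phi(x_k)\pm\sigma(c_i(x_k))$ obeys the same averaging rule. Moreover, $|c_i(x_k)|\le12J$.*

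*Proof.* Part (a) follows from Lemma 5(a) and the bounds on $\sigma$ and $\nabla c_i$. For (b), the elements are distinct points on a line with direction $(1,-1)$.

For (c), take $j$ from Lemma 5(c), and consider the unit vector
$$2^{-1/2}\Big(u_{j,0}+T^{-1/2}\sum_{t=1}^Tu_{j,t}\Big).$$
Moving along it changes all $y_{j,t}$ equally, so every $c_i$ stays fixed. All gradients $\nabla f_z^i(x)$ thus have the same inner product $\partial_jH/\sqrt2$ with it. Hence $\chi(x,[p])>1/\sqrt2$.

For (d), note that
$$d_x((b,-b))=\phi(x)+\min_{i'}|200Ji'+\sigma(c_{i'}(x))-b|.$$
For $b=200Ji\mp50J$, the minimum is attained at $i'=i$, and the value is $\phi(x)\pm\sigma(c_i(x))+50J$. This proves the first claim. Reference values do not increase, so $\phi(x_k)\pm\sigma(c_i(x_k))\le0$. Since $\phi\ge-12J$, we get $|\sigma(c_i(x_k))|\le12J$, and hence $|c_i(x_k)|\le12J$. ∎

### 5.2 Results

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge10^5$, $\mu\in[0,1]$ and $Q'\in\mathbb N$. For every deterministic $\mu$-admissible method, there is a problem satisfying Assumptions 4.1–4.3 on which every iterate declared within the first*
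$$c\,\big(\kappa+\kappa^{4/3}N^{-2/3}\big)$$
*gradient calls and $Q'$ value calls has $\chi(x,[p])>\epsilon$. In particular, none of these iterates is $(\epsilon,\delta)$-critical for any $\delta$.*

*The problem has $K=\mathbb R^2_+$, $p=O(\kappa^{7/3})$ and $n=O(\kappa^{4/3}+Q')$, and all its points are regular. The conclusion remains true if each gradient call also returns the Hessians of all components at that iterate.*

*Proof.* Put
$$J=\Big\lfloor\frac\kappa{23256}\Big\rfloor\ge4,\qquad T=\max\Big\{1,\Big\lfloor\Big(\frac J{8\cdot48^2N^2}\Big)^{1/3}\Big\rfloor\Big\},\qquad Q=\Big\lceil\frac{JT}2\Big\rceil-1 .$$
Let $R=2(Q+T)$ and $n=J(T+1)+2Q'$. Then $Q\ge c(\kappa+\kappa^{4/3}N^{-2/3})$ for an absolute constant $c>0$.

With $\rho=306\epsilon/L$, the functions $2\epsilon\rho f^i(x/\rho)$ satisfy Assumptions 4.1–4.3 by Lemma 6(a). This scaling preserves (2) and multiplies $\chi$ by $2\epsilon$. So we may work with (14). By Lemma 6(c), it suffices to keep $\alpha_J=0$ at all iterates for $Q$ gradient calls and $Q'$ value calls.

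*Choice of the vectors.* We fix the vectors during the run. Each $u_{j,t}$ is chosen orthogonal to the $u$'s already fixed, and to all points and directions queried so far. The dimension $n$ allows this.

For a gradient call with multipliers $\lambda^i\in\mathbb R^2$, let $\pi^j\in\mathbb R^R$ list the numbers $\lambda^i_1-\lambda^i_2$ for the indices $i$ of block $j$. Each $v_{j,t}$ is chosen orthogonal to the earlier $v$'s of its block, and to all $\pi^j$ submitted so far. These are at most $Q+T=R/2$ homogeneous linear equations. The polytope they cut from $[-1,1]^R$ has a vertex with at least $R/2$ coordinates equal to $\pm1$. Such a vertex satisfies (13).

An *open* block has *depth* $t$ if $u_{j,0},\dots,u_{j,t}$ and $v_{j,1},\dots,v_{j,\min\{t+1,T\}}$ are fixed. In an unopened block nothing is fixed. Initially only block $1$ is open, with depth $0$. When a gradient call is submitted at an iterate $x$, we do the following before answering.

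1. Increase by one the depth of each open block whose depth is below $T$.
2. If the last open block is $j<J$ and $|\alpha_j(x)|>1/2$, open block $j+1$ with depth $0$.

When the method stops or is about to exceed a budget, we fix all remaining vectors by the same rules.

*Consistency.* We check by induction that no answer depends on later choices. In a value call, the point and the direction are orthogonal to all unfixed $u$'s. The coefficient of every unfixed $v$ in $c^j$ is then zero, so the answer is determined.

Now consider a gradient call at an iterate $x$. Every completion of the current choices is a valid problem that agrees with the earlier answers. By admissibility and Lemma 6(d), $\sigma$ is the identity near each $c_i(x)$. The answer is therefore
$$\Big(\sum_i(\lambda^i_1+\lambda^i_2)\Big)\nabla\phi(x)+\sqrt{J/T}\,\sum_{j,t}\langle\pi^j,v_{j,t}\rangle\,(\nabla y_{j,t-1}-\nabla y_{j,t}).$$
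Only the $v$'s fixed before this call contribute, and the $u$'s that accompany them are fixed by rule 1. By Lemma 5(b) and rule 2, $\nabla\phi(x)$ involves only open blocks. The same holds for $\nabla^2\phi(x)$, which is the Hessian of every component at $x$. So these answers are determined as well.

*Counting the calls.* Suppose block $J$ is opened within the budgets. Put $k_1=0$. For $j\ge2$, let $x_{k_j}$ be the iterate at which the call opening block $j$ was made. Then $\alpha_j(x_k)=0$ and $c^j(x_k)=0$ for all $k\le k_j$. In particular, $k_{j+1}>k_j$.

*Stage* $j$ consists of the gradient calls after block $j$ is opened, up to and including the call that opens block $j+1$. There are $J-1$ disjoint nonempty stages. If $T=1$, they contain at least $J-1>Q$ calls, a contradiction. So let $T\ge2$.

Call a stage *short* if it has at most $T$ calls. Suppose stage $j$ is short, and put $l=k_{j+1}$. When $x_l$ was declared, $u_{j,T}$ was not yet fixed. Hence $y_{j,T}(x_l)=0$, while $|y_{j,0}(x_l)|>1/(2\sqrt T)$. By (13) and the Cauchy–Schwarz inequality,
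$$\|c^j(x_l)\|^2\ge\frac JT\cdot\frac R2\cdot\frac{(y_{j,0}-y_{j,T})^2}T\ge\frac{JR}{8T^3}\ge R\,(48N)^2 .$$
So some index $i$ of block $j$ has $|c_i(x_l)|\ge48N$.

Let $\bar C_k$ be the weighted average of $\phi(x_0),\dots,\phi(x_k)$ as in Definition 3. Let $C_k^\pm$ be the corresponding averages of $\phi\pm c_i$. By Lemma 6(d), the sequences $C^\pm_k$ do not increase, and hence neither does their mean $\bar C_k$. Since $c_i(x_k)=0$ for $k\le k_j$, we have $C^\pm_{k_j}=\bar C_{k_j}$. Acceptance of $x_l$ gives
$$\phi(x_l)\pm c_i(x_l)\le C^\pm_{l-1}\le\bar C_{k_j}.$$
Thus $\phi(x_l)\le\bar C_{k_j}-48N$. As $q_l\le N$,
$$\bar C_{k_{j+1}}=\Big(1-\frac1{q_l}\Big)\bar C_{l-1}+\frac{\phi(x_l)}{q_l}\le\bar C_{k_j}-48 .$$

The sequence $\bar C_k$ starts at $0$ and never falls below $-12J$. So at most $J/4$ stages are short. At least $3J/4-1\ge J/2$ stages then have more than $T$ calls, and the total exceeds $Q$. This is a contradiction.

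Hence block $J$ stays unopened, and $\alpha_J=0$ at all iterates declared within the budgets. ∎

The proof uses (2) only through the componentwise inequalities of Lemma 6(d). The partition element of (14) is constant, so the theorem also covers the componentwise average-type rule of [1]. Stacking the $2p$ components into one vector function gives the same lower bound for multiobjective problems.

**Corollary 1.** *Let $\kappa\ge10^5$. Consider problems of arbitrary dimension $n$ that satisfy Assumptions 4.1–4.3, with $K=\mathbb R^m_+$ and $pm\le\kappa^3$. Let $\mathcal Q$ be the least worst-case number of calls with which a deterministic $\mu$-admissible method reaches an $(\epsilon,\epsilon\sqrt{\Delta/L})$-critical iterate. Then, with absolute constants $c,C>0$,*
$$c\,\big(\kappa+(1-\mu)^{2/3}\kappa^{4/3}\big)\le\mathcal Q\le C\,(\ln\kappa)^{2/3}\big(\kappa+(1-\mu)^{2/3}\kappa^{4/3}\big).$$
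*The same bounds hold for reaching an $\epsilon$-Pareto critical point when $p=1$.*

*Proof.* Combine Theorem 1(i) with Theorem 2 and the remark following it. The test problems have $2JR\le\kappa^3$ components. ∎

In this model the max-type rule has no such trade-off. With any window containing two iterates, a method can return to $x_0$ at every second iterate. The rule then requires only $F(x_k)\preceq^lF(x_0)$, which Algorithm 2 with $\mu=1$ satisfies at cost $O(\Lambda^{2/3}\kappa)$.

## 6 Conclusion and Future Directions

We have determined, up to a logarithmic factor, how the deterministic oracle complexity of set optimization depends on the weight of the average-type rule. There are three consequences.

1. A fixed weight $\mu<1$ leaves the worst-case order at its monotone value $\epsilon^{-8/3}$.
2. Memory $N\le\sqrt\kappa$ lowers the cost by the factor $N^{2/3}$, and no method gains more.
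3. The scalar order $\epsilon^{-2}$ is reached when $1-\mu$ is of order $\epsilon/\sqrt{L\Delta}$. With $1-\mu\le1/\kappa$, it is reached even for exactly minimal elements, however often they change.

The following questions remain open.

- For exactly minimal elements that change during the run, and for $1\ll N\ll\kappa$, our bounds have the different factors $N^{-2/3}$ and $N^{-1/3}$. Which is correct?
- Theorem 2 concerns deterministic methods in high dimension. What is the trade-off for randomized methods, or for fixed $pm$?
- Algorithm 2 uses $L$ and $\Delta$, stores a model matrix, and solves convex subproblems whose arithmetic cost we have not counted. Can the same oracle bound be attained with an adaptive radius and little storage?
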